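# Strong convergence of clipped inertial Browder–Halpern algorithms for set-valued fixed point and hierarchical equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We introduce an explicit Browder–Halpern iteration whose anchor carries a small inertial term, clipped at several scales. For every set-valued nonexpansive mapping with closed values and bounded range in a Hilbert space, the iterates converge strongly to a fixed point, and the residual is $O(1/k)$. The endpoint condition $Tp=\{p\}$ is not required, nor is any compactness, and each iteration uses one point of one value of $T$. The same device gives a strongly convergent forward–backward algorithm for hierarchical equilibrium problems whose upper level is Lipschitz and only relaxed monotone. We then show that extrapolation is necessary: no method that stays in the convex hull of its past data has this property, even with adaptive weights. Finally, we discuss minimization and fixed point problems as particular cases.

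## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F,G$ be bifunctions on $C$. We write $\mathbf S_F$ for the set of $x\in C$ such that $F(x,y)\ge0$ for all $y\in C$. We are interested in the hierarchical problem

$$\text{find }\bar x\in \mathbf S_F\text{ such that }G(\bar x,y)\ge 0\quad\text{for all }y\in \mathbf S_F,\tag{HEP}$$

and, for a set-valued mapping $T$, in the problem

$$\text{find }\bar x\text{ such that }\bar x\in T\bar x.\tag{FP}$$

Mazgouri, Riahi and Théra [1] study (HEP) for monotone bifunctions by combining inertia, penalization and a Browder–Halpern factor. They include (FP) through the bifunction $\max_{\xi\in Tx}\langle x-\xi,y-x\rangle$, which is monotone when $I-T$ is. They close by asking for strongly convergent forward–backward variants, and for convergence under relaxed monotonicity conditions.

Problem (FP) shows why the second question matters. If $T$ is nonexpansive for the Hausdorff distance, then $I-T$ is monotone only when $T$ is single-valued (Remark 1). Genuinely set-valued nonexpansive mappings therefore lie outside the monotone theory.

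**Monotone problems.** For single-valued nonexpansive $T$ with a fixed point, the iteration

$$x_{k+1}=\mu_ku+(1-\mu_k)Tx_k$$

converges strongly for suitable $\mu_k$ [2–4]. Its residual can be made $O(1/k)$ [5, 6], which is the optimal order [7]. Penalization methods for monotone hierarchical problems are studied in [1, 8–10]. The convergence proofs compare the iterates with a solution.

**Set-valued nonexpansive mappings.** For compact values, fixed points exist on bounded closed convex sets [11, 12], but Browder's approximants may diverge [13]. The difficulty is that $p\in Tp$ and $y\in Tx$ do not imply $\|y-p\|\le\|x-p\|$. Convergence theorems for Browder, Mann and Ishikawa schemes restore this inequality by assumption. They impose the *endpoint condition* $Tp=\{p\}$ at fixed points [14–16], or they require $x\mapsto\Pi_{Tx}(x)$ to be nonexpansive [17]. There are also results for generic mappings [18]. We know of no earlier explicit iteration that converges for every such mapping.

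**Relaxed monotone operators.** The operator $I-T$ is relaxed monotone, that is, $T-I$ is relaxed one-sided Lipschitz with constant $0$. Iterations for inclusions of this type are given in [19, 20] when the constant is negative, which is the analogue of strong monotonicity.

Our method for (FP) is

$$x_{k+1}=\mu_k(u+m_k)+(1-\mu_k)y_k,\qquad y_{k+1}\in Tx_{k+1},$$

where $y_{k+1}$ is chosen close to $y_k$, as in Nadler's construction [21]. The vector $m_k$ is an arbitrarily small inertial term, formed by accumulating the increments $y_k-y_{k-1}$ and clipping the result at dyadic scales. The proof compares only consecutive iterates. It shows directly that they form a Cauchy sequence, so no solution has to be assumed in advance.

Several ingredients come from elsewhere. The clipped sums are the stop operators of hysteresis theory, and (5) below is a discrete form of their energy inequality [22]. The idea that one linear inequality per step can force a bounded sequence to converge comes from the point-slice games of [23–25]. The residual estimate follows [5], and the step sizes of our second algorithm are those of iterative regularization [26].

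**Main contributions.**

- Section 2 collects definitions and two auxiliary lemmas.
- Section 3 introduces the clipped inertia, the two algorithms and their common control lemma.
- Section 4 proves strong convergence for (FP) without the endpoint condition (Theorem 1), and for (HEP) under relaxed monotonicity (Theorem 2). The latter addresses both questions of [1].
- Section 5 shows that the conclusion of Theorem 1 fails for every averaging method (Theorem 3), and for Halpern's iteration already in the plane.
- Section 6 treats particular cases and gives bounds that are uniform in $T$ and in the dimension.

## 2 Preliminaries

### 2.1 Basic definitions

The closed unit ball is $\mathbb B$. For a set $Q$, we denote by $d(\cdot,Q)$, $\sigma_Q$ and $\Pi_Q$ its distance function, support function and metric projection. All set-valued mappings have nonempty values.

**Lipschitz mappings.** A mapping $A:\mathcal H\rightrightarrows\mathcal H$ is $L$-Lipschitz if

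$$d(v,Ax')\le L\|x-x'\|\quad\text{for all }x,x'\text{ and all }v\in Ax.$$

It is nonexpansive if this holds with $L=1$.

**Relaxed monotonicity.** The mapping $A$ is relaxed monotone if, for all $x,x'$ and all $v\in Ax$, there exists $v'\in Ax'$ with $\langle v'-v,x'-x\rangle\ge0$. When the values are convex and weakly compact, we set

$$G(x,y):=\max_{v\in Ax}\langle v,y-x\rangle .\tag{1}$$

Relaxed monotonicity then reads $G(x,y)\le G(y,2y-x)$. Monotonicity is the stronger inequality $G(x,y)\le-G(y,x)$.

*Remark 1* A monotone Lipschitz mapping on $\mathcal H$ is single-valued. Indeed, let $v,v'\in Ax$, and choose $v_t\in A(x+t(v'-v))$ with $v_t\to v$ as $t\downarrow0$. Monotonicity gives $\langle v_t-v',v'-v\rangle\ge0$, so $v=v'$.

### 2.2 Basic assumptions on bifunctions

For (HEP) we assume the following.

**(H1)** The bifunction $F:C\times C\to\mathbb R$ vanishes on the diagonal, satisfies $F(x,y)+F(y,x)\le0$, is upper hemicontinuous in $x$, and is convex and lower semicontinuous in $y$. Moreover, $\mathbf S_F\neq\emptyset$.

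**(H2)** The bifunction $G$ is given by (1), where $A:\mathcal H\rightrightarrows\mathcal H$ is $L$-Lipschitz and relaxed monotone, with convex weakly compact values.

Under (H1), for every $w\in\mathcal H$ and $t>0$ there is a unique point $x=J_t^F(w)\in C$ with

$$tF(x,y)+\langle y-x,x-w\rangle\ge0\quad\text{for all }y\in C.$$

The mapping $J^F_t$ is nonexpansive, and its fixed point set is the closed convex set $\mathbf S_F$ [27, 28]. We put

$$A^F(x):=\{\xi:\ F(x,y)\ge\langle\xi,y-x\rangle\text{ for all }y\in C\}.$$

The conditioning of the lower level is measured by

$$\varphi_R(t):=\sup\{d(x,\mathbf S_F):\ x\in C\cap R\mathbb B,\ A^F(x)\cap t\mathbb B\ne\emptyset\},\qquad \sup\emptyset:=0 .$$

### 2.3 Auxiliary lemmas

**Lemma 1** *Under (H2), for all $x,x'$ and all $v\in Ax$, there is $v'\in Ax'$ satisfying both $\langle v'-v,x'-x\rangle\ge0$ and $\|v'-v\|\le L\|x'-x\|$.*

**Proof.** We may assume $h:=x'-x\neq0$. Let $Q=\{w:\langle w,h\rangle\le0,\ \|w\|\le L\|h\|\}$. We must show that $v$ belongs to the weakly compact convex set $Ax'+Q$. It suffices to prove $\langle p,v\rangle\le\sigma_{Ax'}(p)+\sigma_Q(p)$ for each unit vector $p$. Put $t=\langle p,h\rangle$.

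If $t\le0$, then $\sigma_Q(p)=L\|h\|$, and the Lipschitz property gives the inequality.

If $t>0$, let $\alpha$ be the angle between $p$ and $h$. Testing with vectors of $Q$ orthogonal to $h$ gives $\sigma_Q(p)\ge L\|h\|\sin\alpha=L\|h-tp\|$. Relaxed monotonicity, followed by the Lipschitz property, yields

$$\langle p,v\rangle\le\sigma_{A(x+tp)}(p)\le\sigma_{Ax'}(p)+L\|h-tp\|.\qquad∎$$

**Lemma 2** *Under (H1), let $x=J_t^F(w)$ and $\pi=\Pi_{\mathbf S_F}(w)$. Then $(w-x)/t\in A^F(x)$ and*

$$\|x-\pi\|^2\le d(w,\mathbf S_F)\,d(x,\mathbf S_F).$$

**Proof.** The inclusion restates the definition of $x$. Since $F(x,\pi)\le-F(\pi,x)\le0$, it gives $\langle w-x,x-\pi\rangle\ge0$. Hence

$$\|x-\pi\|^2\le\langle w-\pi,x-\pi\rangle\le\langle w-\pi,x-\Pi_{\mathbf S_F}(x)\rangle .$$

The Cauchy–Schwarz inequality concludes the proof. ∎

## 3 Clipped inertial algorithms

Fix an anchor $u\in\mathcal H$ and any $\delta>0$. For $j\ge1$, set

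$$\delta_j=2^{-j}\delta,\qquad c_j=\frac1{2j(j+1)},\qquad\text{so that }\sum_jc_j=\frac12 .$$

Given a sequence $\{z_k\}_{k\ge0}$, write $D_k=z_k-z_{k-1}$ and $d_k=\|D_k\|$. Its *clipped inertia* $m_k$ is defined by

$$s_{j,k}=\begin{cases}0,&k<2^j,\\ \Pi_{\delta_j\mathbb B}(s_{j,k-1}+D_k),&k\ge2^j,\end{cases}\qquad m_k=\sum_{j\ge1}c_js_{j,k}.\tag{2}$$

Only $\log_2k$ vectors $s_{j,k}$ need to be stored at step $k$. Since projections are nonexpansive,

$$\|m_k\|\le\delta/4,\qquad\|m_k-m_{k-1}\|\le d_k/2.\tag{3}$$

We also write $q_k:=z_k-u-m_k$.

The first algorithm, for (FP), uses $\mu_k=4/(k+4)$ and tolerances $e_k\ge0$.

**Algorithm (CIHA): clipped inertial Halpern algorithm**

1. Set $x_0=u$ and take $y_0\in Tx_0$.
2. With $m_k$ the clipped inertia of $\{y_k\}$, set $x_{k+1}=\mu_k(u+m_k)+(1-\mu_k)y_k$.
3. Take any $y_{k+1}\in Tx_{k+1}$ such that
$$\|y_{k+1}-y_k\|\le\|x_{k+1}-x_k\|+e_k.\tag{4}$$

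For nonexpansive $T$, such a point exists whenever $e_k>0$. If the values are closed and convex, one may take $e_k=0$ and $y_{k+1}=\Pi_{Tx_{k+1}}(y_k)$.

The second algorithm, for (HEP), uses penalty parameters $\lambda_k>0$ and

$$r_k=(k+1)^{-a},\qquad\mu_k=(k+1)^{-b},\qquad0<a<b<\min\{1,2a\}.$$

**Algorithm (CIFBA): clipped inertial forward–backward algorithm**

1. Take $x_0\in C$ and $v_0\in Ax_0$.
2. With $m_k$ the clipped inertia of $\{x_k\}$, set
$$w_k=\mu_k(u+m_k)+(1-\mu_k)x_k-r_kv_k,\qquad x_{k+1}=J^{F}_{r_k\lambda_k}(w_k).$$
3. Let $v_{k+1}$ be the projection of $v_k$ onto $\{v\in Ax_{k+1}:\langle v-v_k,x_{k+1}-x_k\rangle\ge0\}$.

By Lemma 1, this last set is nonempty and $\|v_{k+1}-v_k\|\le L\|x_{k+1}-x_k\|$. The algorithm does not use the value of $L$. We impose the following condition on the penalty; it is discussed in Section 6.

**(H3)** For every $R>0$, $\displaystyle\sum_kk^{1+b}\,\varphi_R\Big(\frac R{r_k\lambda_k}\Big)^{1/2}<+\infty$.

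The next lemma explains the role of clipping. Let

$$\ell_{j,k}=\|s_{j,k-1}+D_k-s_{j,k}\|\quad(k\ge2^j),\qquad\ell_{j,k}=0\quad(k<2^j)$$

be the length removed at scale $j$ and step $k$.

**Lemma 3** *For any sequence $\{z_k\}$, the quantity $P_k=\|z_k-u\|^2-\sum_jc_j\|s_{j,k}\|^2$ satisfies*

$$P_k-P_{k-1}\ge2\langle q_{k-1},D_k\rangle+2\sum_jc_j\delta_j\ell_{j,k}.\tag{5}$$

*Moreover, for $n'>n\ge2^j$,*

$$\|(z_{n'}-z_n)-(s_{j,n'}-s_{j,n})\|\le\sum_{k=n+1}^{n'}\ell_{j,k},\qquad\|z_{n'}-z_n\|\le2\delta_j+\sum_{k=n+1}^{n'}\ell_{j,k}.\tag{6}$$

**Proof.** If $\ell_{j,k}>0$, then $\|s_{j,k}\|=\delta_j$ and $\|s_{j,k-1}+D_k\|=\delta_j+\ell_{j,k}$. In all cases, including $k<2^j$, we therefore have

$$\|s_{j,k}\|^2+2\delta_j\ell_{j,k}\le\|s_{j,k-1}\|^2+2\langle s_{j,k-1},D_k\rangle+d_k^2 .$$

Multiply by $c_j$, sum over $j$, and subtract the result from the identity

$$\|z_k-u\|^2=\|z_{k-1}-u\|^2+2\langle z_{k-1}-u,D_k\rangle+d_k^2 .$$

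This gives (5), with a spare term $d_k^2/2$. For (6), sum the vectors $D_k-(s_{j,k}-s_{j,k-1})$, whose norms are $\ell_{j,k}$. ∎

Both algorithms will be analyzed through the following control lemma.

**Lemma 4** *Let $\{z_k\}$ be bounded and let $M\ge\sup_k\|z_k-u\|+\delta$. Let $k_0\ge1$, $K\ge0$, and $\omega_k>0$ for $k\ge k_0-1$. Suppose that for each $k\ge k_0$ there are $B_k\in\mathcal H$, $\tau_k\in(0,1/2]$ and $e_k\ge0$ such that*

*(a) $d_{k+1}\le\|B_k+\omega_kq_{k-1}\|+e_k$;*

*(b) $\|B_k\|\le(1-\tau_k)d_k$ and $\|B_k-D_k\|\le K\sqrt{\tau_k}\,d_k$;*

*(c) $(1-\tau_k)\omega_{k-1}\le\omega_k$, $\sum\omega_k<+\infty$ and $\sum e_k/\omega_k<+\infty$.*

*Then $\{z_k\}$ and $\{m_k\}$ converge strongly, and*

$$2\sum_{j}c_j\delta_j\sum_{k\ge k_0}\ell_{j,k}\le M^2+\frac{d_{k_0}^2}{\omega_{k_0-1}}+(2K^2+1)M^2\sum_{k\ge k_0}\omega_k+4M\sum_{k\ge k_0}\frac{e_k}{\omega_k}.\tag{7}$$

**Proof.** We have $\|q_k\|\le M$ and $d_k\le2M$. For nonnegative numbers, $d\le N+e$ implies $d^2\le N^2+2de$. Thus (a) and (b) give

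$$d_{k+1}^2\le(1-\tau_k)^2d_k^2+2\omega_k\langle q_{k-1},D_k\rangle+2\omega_kMK\sqrt{\tau_k}\,d_k+\omega_k^2M^2+4Me_k .$$

The third term on the right is at most $\frac{\tau_k}2d_k^2+2K^2M^2\omega_k^2$. Also, $(1-\tau_k)^2+\tau_k/2\le1-\tau_k$. Dividing by $\omega_k$ and using (c), we obtain

$$\frac{d_{k+1}^2}{\omega_k}-\frac{d_k^2}{\omega_{k-1}}\le2\langle q_{k-1},D_k\rangle+(2K^2+1)M^2\omega_k+4M\frac{e_k}{\omega_k}.$$

Bound the inner product by means of (5), and sum from $k_0$ to $n$. Since

$$P_n-P_{k_0-1}\le\|z_n-u\|^2+\delta^2\le M^2,$$

letting $n\to\infty$ proves (7).

In particular, $\sum_k\ell_{j,k}<+\infty$ for every $j$. By (6), $\limsup_{n,n'\to\infty}\|z_{n'}-z_n\|\le2\delta_j$ for every $j$, so $\{z_k\}$ is a Cauchy sequence. The first inequality in (6) then shows that each $\{s_{j,k}\}_k$ converges. By dominated convergence, so does $\{m_k\}$. ∎

## 4 Strong convergence of the algorithms

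### 4.1 Strong convergence for set-valued nonexpansive mappings

**Theorem 1** *Let $T:\mathcal H\rightrightarrows\mathcal H$ be nonexpansive with closed values. Let $\{x_k\},\{y_k\}$ be generated by (CIHA), with*

$$E:=\sum_{k\ge0}(k+3)(k+4)e_k<+\infty.$$

*Suppose that $\{y_k\}$ is bounded, which holds in particular if $T$ has bounded range. Put $M=\sup_k\|y_k-u\|+\delta$. Then $\{x_k\}$ and $\{y_k\}$ converge strongly to the same point $\bar x\in T\bar x$, and*

$$d(x_k,Tx_k)\le\|x_k-y_k\|\le\frac{8M}{k+3}+\frac{E}{(k+2)(k+3)}\qquad(k\ge1).\tag{8}$$

*If $T$ has an endpoint, that is, a point $p$ with $Tp=\{p\}$, then $\{y_k\}$ is automatically bounded. With $\bar m=\lim m_k$, every endpoint $p$ then satisfies*

$$\langle u+\bar m-\bar x,\ p-\bar x\rangle\le0.\tag{9}$$

**Proof.** We use the notation of Section 3 with $z_k=y_k$, so that $x_{k+1}=y_k-\mu_kq_k$.

**Step 1: Strong convergence.** For $k\ge1$ we have $x_{k+1}-x_k=B_k+\omega_kq_{k-1}$, where

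$$B_k=(1-\mu_k)D_k+\mu_k(m_k-m_{k-1}),\qquad\omega_k=\mu_{k-1}-\mu_k=\frac4{(k+3)(k+4)}.$$

So (4) is condition (a) of Lemma 4. Put $\tau_k=\mu_k/2=2/(k+4)$. By (3), $\|B_k\|\le(1-\tau_k)d_k$ and $\|B_k-D_k\|\le3\tau_kd_k$. Hence (b) holds with $K=3$. With $\omega_0=1/3$, we have

$$(1-\tau_k)\omega_{k-1}=\omega_k,\qquad\sum_{k\ge1}\omega_k=1,\qquad\sum_{k\ge1}\frac{e_k}{\omega_k}\le\frac E4 .$$

Lemma 4 applies with $k_0=1$. Thus $y_k\to\bar x$ and $m_k\to\bar m$ strongly, for some $\bar x$ and $\bar m$.

**Step 2: The residual.** Conditions (a) and (b) give

$$(k+3)(k+4)d_{k+1}\le(k+2)(k+3)d_k+4M+(k+3)(k+4)e_k .$$

Since $x_1=x_0$, we have $d_1\le e_0$. Therefore $(k+2)(k+3)d_k\le4M(k-1)+E$. Now (8) follows from $\|x_k-y_k\|\le\mu_{k-1}M+d_k$.

In particular $x_k\to\bar x$, and

$$d(\bar x,T\bar x)\le\|\bar x-y_k\|+\|x_k-\bar x\|\to0.$$

As $T\bar x$ is closed, $\bar x\in T\bar x$.

**Step 3: Endpoints.** If $Tp=\{p\}$, then $\|y_k-p\|\le\|x_k-p\|$. By induction, $\|x_k-p\|\le\|u-p\|+\delta/4$, which gives boundedness. Furthermore,

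$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-2\mu_k\langle q_k,y_k-p\rangle+\mu_k^2M^2 .$$

The inner product tends to $\langle\bar x-u-\bar m,\bar x-p\rangle$. Since $\mu_k\to0$ and $\sum\mu_k=+\infty$, this limit cannot be positive. This is (9). ∎

*Remark 2* If all fixed points are endpoints, then $\operatorname{Fix}T$ is closed and convex, and (9) says that $\bar x=\Pi_{\operatorname{Fix}T}(u+\bar m)$. The limit is then within $\delta/4$ of the classical Browder–Halpern limit $\Pi_{\operatorname{Fix}T}(u)$.

### 4.2 Strong convergence for relaxed monotone bifunctions

**Theorem 2** *Assume (H1)–(H3). Suppose that the sequence $\{x_k\}$ generated by (CIFBA) is bounded, which holds in particular if $C$ is bounded. Then $\{x_k\}$ converges strongly to a solution $\bar x$ of (HEP). Moreover, for some constant $\kappa$ and all $k\ge1$,*

$$d(x_k,\mathbf S_F)\le\frac{\kappa}{k^{1+b}},\qquad G(x_k,y)\ge-\frac{\kappa(1+\|y\|)}{k^{b-a}}\quad\text{for all }y\in\mathbf S_F.\tag{10}$$

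*Inequality (9) holds for every $p\in\mathbf S_F$ such that $G(x,p)\le0$ for all $x\in\mathbf S_F$.*

**Proof.** We use the notation of Section 3 with $z_k=x_k$. Put $\epsilon_k=\mu_k/r_k$, so that

$$w_k=x_k-r_k(v_k+\epsilon_kq_k).$$

By (H2), $A$ is bounded on bounded sets. Hence $\{v_k\}$ and $\{w_k\}$ are bounded.

**Step 1: Comparison with the projection onto $\mathbf S_F$.** Let $\pi_{k+1}=\Pi_{\mathbf S_F}(w_k)$ and $\eta_k=\|x_{k+1}-\pi_{k+1}\|$. Choose $R$ bounding all of $\|x_k\|$, $\|w_k-x_{k+1}\|$ and $d(w_k,\mathbf S_F)$. Lemma 2 gives $\eta_k^2\le R\,\varphi_R(R/(r_k\lambda_k))$. By (H3),

$$\sum_kk^{1+b}\eta_k<+\infty.\tag{11}$$

**Step 2: Consecutive iterates.** Let $\rho_k=r_k/r_{k-1}\in(0,1)$. The point $\pi_k+\rho_k(w_{k-1}-\pi_k)$ projects onto $\pi_k$. Hence

$$\|\pi_{k+1}-\pi_k\|\le\|w_k-\pi_k-\rho_k(w_{k-1}-\pi_k)\|\le\|w_k-x_k-\rho_k(w_{k-1}-x_k)\|+\eta_{k-1}.$$

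Substituting the expressions of $w_k$ and $w_{k-1}$, the last vector equals $B_k+\omega_kq_{k-1}$, where

$$B_k=(\rho_k-\mu_k)D_k-r_k(v_k-v_{k-1})+\mu_k(m_k-m_{k-1}),\qquad\omega_k=r_k(\epsilon_{k-1}-\epsilon_k).$$

Condition (a) of Lemma 4 thus holds with $e_k=\eta_k+2\eta_{k-1}$.

**Step 3: Strong convergence.** By construction, $\langle v_k-v_{k-1},D_k\rangle\ge0$ and $\|v_k-v_{k-1}\|\le Ld_k$. For large $k$ we have $\rho_k-\mu_k\ge1/2$, and then

$$\|B_k\|\le\Big(\sqrt{(\rho_k-\mu_k)^2+L^2r_k^2}+\frac{\mu_k}2\Big)d_k\le\Big(1-\frac{\mu_k}2+L^2r_k^2\Big)d_k .$$

Also,

$$\|B_k-D_k\|\le\big(1-\rho_k+\tfrac32\mu_k+Lr_k\big)d_k=O(r_k)\,d_k .$$

Since $b<2a$, we have $r_k^2=o(\mu_k)$. So (b) holds for large $k$ with $\tau_k=\mu_k/4$.

Next, $\omega_k=(b-a)k^{-1-b}(1+O(1/k))$, so $\omega_{k-1}/\omega_k=1+O(1/k)$. Together with $k\tau_k\to+\infty$ and (11), this gives (c) for large $k$. By Lemma 4, $x_k\to\bar x$ and $m_k\to\bar m$ strongly. Since $d(x_k,\mathbf S_F)\le\eta_{k-1}$, we obtain $\bar x\in\mathbf S_F$ and the first bound in (10).

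**Step 4: Identification of the limit.** As $e_k=o(\omega_k)$, we have $d_{k+1}\le(1-\tau_k)d_k+O(\tau_k/k)$. Thus, for some $K'$ and all large $k$,

$$(k+1)d_{k+1}\le(1-\tau_k/2)\,kd_k+K'\tau_k\le\max\{kd_k,2K'\}.$$

It follows that $d_k=O(1/k)$, and hence $\|x_k-\pi_{k+1}\|=O(1/k)$.

For $y\in\mathbf S_F$, the inequality $\langle w_k-\pi_{k+1},y-\pi_{k+1}\rangle\le0$ reads

$$\langle v_k,y-\pi_{k+1}\rangle\ge\Big\langle\frac{x_k-\pi_{k+1}}{r_k}-\epsilon_kq_k,\ y-\pi_{k+1}\Big\rangle .$$

The first vector on the right is $O(k^{a-b})$. Therefore

$$\langle v_k,y-x_k\rangle\ge-\kappa(1+\|y\|)k^{a-b},$$

which proves the second bound in (10). Let $\bar v$ be a weak cluster point of $\{v_k\}$. The set $A\bar x$ is closed and convex, and $d(v_k,A\bar x)\le L\|x_k-\bar x\|\to0$. Hence $\bar v\in A\bar x$. Passing to the limit gives $G(\bar x,y)\ge\langle\bar v,y-\bar x\rangle\ge0$.

**Step 5: The selection inequality.** Let $p$ be as in the statement. Since $G(\cdot,p)$ is Lipschitz on bounded sets and $G(\pi_k,p)\le0$, we have $\langle v_k,p-x_k\rangle\le G(x_k,p)\le O(\eta_{k-1})$. The resolvent is nonexpansive and fixes $p$, so

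$$\|x_{k+1}-p\|^2\le\|w_k-p\|^2\le\|x_k-p\|^2-2\mu_k\langle q_k,x_k-p\rangle+o(\mu_k).$$

We conclude as in Step 3 of Theorem 1. ∎

When $G$ is monotone, the last assertion says that $\bar x$ is the projection of $u+\bar m$ onto the solution set of (HEP).

## 5 Necessity of extrapolation

An *averaging method* is a deterministic rule which, from $x_0,y_0,\dots,x_k,y_k$, selects

$$x_{k+1}\in\operatorname{conv}\{x_0,y_0,\dots,y_k\}.$$

The weights may depend on the past in any way. This covers Mann's iteration, Halpern's iteration anchored at $x_0$, and their adaptive versions. It also covers the inertial step of [1], which is a convex combination of two iterates. For single-valued mappings, some averaging methods converge strongly [4].

**Theorem 3** *Let $\mathcal H$ be infinite-dimensional, and fix an averaging method and a point $x_0$. There exist a nonexpansive $T:\mathcal H\rightrightarrows\mathcal H$, with closed convex values and bounded range, and a run of the method with*

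$$y_k\in Tx_k,\qquad\|y_{k+1}-y_k\|\le\|x_{k+1}-x_k\|,$$

*in which $\{x_k\}$ does not converge strongly to a fixed point of $T$.*

The proof combines Besicovitch's escape strategy in the lion and man game [29] with a self-expanding curve, a notion studied in [30].

**Proof. Step 1: A polygonal curve.** Normalized translates of a Gaussian in $L^2(\mathbb R)$ give linearly independent vectors $U(t)$ with $\langle U(t),U(t')\rangle=\exp(-(t-t')^2)$, and $U(t)\rightharpoonup0$ as $t\to\infty$. Embed them isometrically in $\mathcal H$, orthogonally to a unit vector $\nu$. Put

$$h_n=\frac1{n+1},\qquad t_n=\sum_{i<n}h_i,\qquad p_n=\exp\Big(\sum_{i<n}h_i^2\Big)U(t_n).$$

The sequence $\{p_n\}$ is bounded. For $i\le n$, we have $\langle p_{n+1},p_i\rangle=\exp(-2h_n(t_n-t_i))\langle p_n,p_i\rangle$. The unit vector $f_n$ in the direction $p_{n+1}-p_n$ therefore satisfies

$$\langle f_n,p_n\rangle=0,\qquad\langle f_n,p_i\rangle<0\quad(i<n).\tag{12}$$

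The polygon through $p_0,p_1,\dots$ tends weakly to $0$, and by (12) all its points have norm at least $1$. In particular it has infinite length. Let $\gamma:[0,\infty)\to\mathcal H$ parametrize it by arc length, and put $K_s=\operatorname{conv}\gamma([0,s])$. Then:

(P1) $\liminf_{s\to\infty}\|\gamma(s)-x\|\ge1$ for every $x$.

(P2) If $\gamma(s)\in[p_n,p_{n+1})$, then $\langle\gamma(s)-x,f_n\rangle>0$ for all $x\in K_s\setminus\{\gamma(s)\}$. This follows from (12).

(P3) The curve is injective, and $K_s\cap\operatorname{conv}\gamma([s,s'])=\{\gamma(s)\}$ for $s\le s'$. This follows by comparing coefficients in the independent family $\{p_n\}$.

**Step 2: The run and the mapping.** After a translation, we may assume $x_0=p_0$. We answer the method with $y_k=\gamma(s_k)$, where $s_0=1$ and

$$s_{k+1}=\begin{cases}s_k+\|x_{k+1}-x_k\|,&\text{if }\|x_{k+1}-y_k\|\le1/2,\\ s_k,&\text{otherwise.}\end{cases}$$

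Then $\|y_{k+1}-y_k\|\le\|x_{k+1}-x_k\|$ and $x_{k+1}\in K_{s_k}$.

By induction, $x_k\ne y_k$ for all $k$. Indeed, if $s_{k+1}>s_k$, then $y_{k+1}\notin K_{s_k}$ by (P3). If $s_{k+1}=s_k$, then either neither point has moved, or they are more than $1/2$ apart.

Define

$$Tx=\overline{\operatorname{conv}}\,\big\{y_i+\min\{1,\|x-x_i\|\}\,\nu:\ i\ge0\big\}.$$

Each of the mappings inside the braces is nonexpansive, so $T$ is nonexpansive. Its range is bounded, and $y_k\in Tx_k$. Suppose that $x_k\to\bar x$ strongly. We show that $\bar x\notin T\bar x$.

**Step 3: The answers have a different limit.** If $s_k\to\infty$, then (P1) gives $\|x_{k+1}-y_k\|>1/2$ eventually. This makes $\{s_k\}$ eventually constant, a contradiction. So $s_k\uparrow\bar s<\infty$ and $y_k\to\bar y=\gamma(\bar s)$.

Suppose $\bar x=\bar y$. For large $k$, the points $y_k$ lie in one segment $[p_n,p_{n+1})$, and $y_{k+1}-y_k=\|x_{k+1}-x_k\|f_n$. Thus $\langle y_k-x_k,f_n\rangle$ is eventually nondecreasing. It is positive by (P2), so it cannot tend to $0$. Hence $\bar x\ne\bar y$.

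**Step 4: The limit is not a fixed point.** Let $I=\{i:x_i=\bar x\}$. Put $Q=\{\bar y\}$ if $I=\emptyset$, and $Q=\operatorname{conv}\gamma([s_{\min I},\bar s])$ otherwise. The set $Q$ is compact and convex. It contains $\bar y$ and every $y_i$ with $i\in I$. By Step 3 in the first case, and by (P3) and $x_{\min I}\neq y_{\min I}$ in the second, $\beta:=d(\bar x,Q)>0$.

Only finitely many indices satisfy $d(y_i,Q)>\beta/2$, and none of them is in $I$. So there is $\Lambda$ such that

$$d(y_i,Q)\le\beta/2+\Lambda\min\{1,\|\bar x-x_i\|\}\quad\text{for all }i.$$

Consequently $T\bar x$ is contained in the closed convex set $\{y+t\nu:\ y\perp\nu,\ d(y,Q)\le\beta/2+\Lambda t\}$. Since $\bar x\perp\nu$ and $d(\bar x,Q)=\beta$, this set does not contain $\bar x$. ∎

For Halpern's iteration, the failure already occurs in dimension two.

**Proposition 1** *Let $\mathcal H=\mathbb C\simeq\mathbb R^2$, $T\equiv2\mathbb B$, and let $\mu_k\in[0,1]$ tend to $0$. The iteration $x_0=0$, $x_{k+1}=(1-\mu_k)y_k$ has a run with $y_k\in Tx_k$, satisfying (4) with $e_k=0$, whose cluster points form a whole circle.*

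**Proof.** Keep $y_k=1$ until the first index with $x_k\neq0$, and set $y_k=1+\mathrm ix_k$ at that index. Then $\langle x_k,\mathrm iy_k\rangle<0$.

Stage $n\ge1$ starts at an index $k_n$ where this inequality holds. Put $f=\mathrm iy_{k_n}/|y_{k_n}|$, $g=-\langle x_{k_n},f\rangle>0$ and $\theta=1/(1+ng)$. During the stage, take

$$y_k=y_{k_n}+\beta_kf,\qquad\beta_k=\theta\Big(g+\max_{k_n\le i\le k}\langle x_i,f\rangle\Big).$$

Then (4) holds with $e_k=0$, and $\beta_{k+1}=\max\{\beta_k,\theta(g+(1-\mu_k)\beta_k)\}$. Since $\theta(g+1/n)=1/n$, it follows that $\beta_k<1/n$ and $\beta_k\uparrow1/n$.

End the stage at an index with $\beta_k>\beta_{k-1}\ge1/(2n)$ and $\mu_{k-1}<1$. There,

$$\langle x_k,\mathrm iy_k\rangle=(1-\mu_{k-1})|y_{k_n}|(\beta_{k-1}-\beta_k)<0,$$

so the next stage can start.

Throughout, $|y_k|$ is nondecreasing and $1\le|y_k|^2\le2+\sum n^{-2}<4$. Stage $n$ increases the argument of $y_k$ by an amount between $\arctan(1/(4n))$ and $1/n$. Hence $\{y_k\}$, and with it $\{x_k\}$, clusters on a whole circle. ∎

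## 6 Comments on Particular Cases

### 6.1 Minimization problems and the penalty condition

**Lower level.** Condition (H3) holds in the following situations.

- If $F\equiv0$, then $\varphi_R\equiv0$, and (CIFBA) is a projection method for a variational inequality on $C$.
- Suppose that for each $R$ there is $\theta>0$ with $\varphi_R(t)=O(t^\theta)$ as $t\downarrow0$. Then $\lambda_k=2^k$ is admissible, with no knowledge of the constants. If one exponent $\theta$ serves for all $R$, one may take $\lambda_k=(k+1)^\gamma$ with $\gamma>a+2(2+b)/\theta$.
- If $\dim\mathcal H<\infty$, a suitable penalty exists for every $F$ satisfying (H1). Indeed, if $x_n\to x$, $\xi_n\in A^F(x_n)$ and $\xi_n\to0$, then $F(y,x)\le0$ for all $y\in C$, so $x\in\mathbf S_F$ by Minty's lemma [27]. By compactness, $\varphi_R(t)\to0$ as $t\downarrow0$. It then suffices to choose $\lambda_k$ with $k^{1+b}\varphi_k(k/(r_k\lambda_k))^{1/2}\le2^{-k}$.

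The second case includes $F(x,y)=\phi(y)-\phi(x)$, where $\phi$ is convex and lower semicontinuous and $\phi-\min_C\phi\ge c\,d(\cdot,\mathbf S_F)^p$ with $c>0$, $p>1$. There $\xi\in A^F(x)$ gives $c\,d(x,\mathbf S_F)^{p-1}\le\|\xi\|$.

**Upper level.** Let $\psi_1,\dots,\psi_N$ be convex with Lipschitz gradients, and let $Ax=\operatorname{conv}\{\nabla\psi_i(x):1\le i\le N\}$. Then (H2) holds, and the limit in Theorem 2 is weakly efficient for $(\psi_1,\dots,\psi_N)$ on $\mathbf S_F$. Here $G$ need not even be quasimonotone: $\psi_1(x)=x$ and $\psi_2(x)=-x$ give $G(x,y)=|y-x|$.

### 6.2 Fixed point problems

If $T$ is nonexpansive with convex weakly compact values, then $A=I-T$ satisfies (H2) with $L=2$. To see this, pair $y\in Tx$ with $\Pi_{Tx'}(y)$. Theorem 2 therefore covers hierarchical fixed point problems with a set-valued upper level.

For self-mappings of a bounded set, Theorem 1 has a quantitative form that depends neither on $T$ nor on the dimension.

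**Corollary 1** *Let $C$ have diameter $R\in(0,\infty)$, and let $T:C\rightrightarrows C$ be nonexpansive with closed values. Apply (CIHA) to $T\circ\Pi_C$, with $u\in C$, $\delta=R$ and $e_k\le R(k+4)^{-4}$. Then $\hat x_k=\Pi_C(x_k)$ and $y_k$ converge strongly to the same fixed point of $T$, and*

$$d(\hat x_k,T\hat x_k)\le\frac{17R}{k+3}.$$

*Moreover, for each $j\ge1$, any family of indices $n_1<n_1'\le n_2<n_2'\le\cdots$ with $\|y_{n_i'}-y_{n_i}\|\ge2^{2-j}R$ has at most $42\,j(j+1)4^j$ pairs.*

**Proof.** We have $M\le2R$ and $E\le R/3$. Since $y_k\in C$, we also have $\|\hat x_k-y_k\|\le\|x_k-y_k\|$. The first assertions follow from Theorem 1.

With $k_0=1$ and $K=3$, the right side of (7) is at most $(4+1+76+1)R^2$. Hence $\sum_k\ell_{j,k}\le41R^2/(c_j\delta_j)$. At most $2^j$ pairs have $n_i<2^j$. By (6), each of the other pairs contributes at least $2\delta_j$ to this sum. So there are at most $2^j+41j(j+1)4^j$ pairs. ∎

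Thus $\{y_k\}$ has $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ fluctuations of size $\varepsilon R$ as $\varepsilon\downarrow0$.

## 7 Conclusion and Perspectives

An arbitrarily small clipped inertial term removes the endpoint condition from the Browder–Halpern method and preserves its $O(1/k)$ residual. It also yields a strongly convergent forward–backward method for hierarchical equilibrium problems under relaxed monotonicity. By Theorem 3, averaging alone cannot give the guarantee of Theorem 1.

Three questions remain. The counterexamples of Section 5 use the freedom allowed by (4), and they do not decide what happens to classical schemes when $y_{k+1}$ must be a nearest point to $y_k$. The exponent $b-a$ in (10) can be taken arbitrarily close to $1/2$, and we do not know whether $1$ is attainable. Finally, it would be of interest to remove the Lipschitz assumption from Theorem 2.

## References

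[1] Z. Mazgouri, H. Riahi, M. Théra, Weak and strong convergence of a relaxed inertial proximal splitting algorithm for solving hierarchical equilibrium problems, arXiv:2509.23817.

[2] F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, Arch. Rational Mech. Anal. 24 (1967).

[3] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967).

[4] R. Wittmann, Approximation of fixed points of nonexpansive mappings, Arch. Math. 58 (1992).

[5] S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim. 27 (2017).

[6] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021).

[7] J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proc. ICML (2022).

[8] A. Moudafi, Proximal methods for a class of bilevel monotone equilibrium problems, J. Global Optim. 47 (2010).

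[9] Z. Chbani, H. Riahi, Weak and strong convergence of prox-penalization and splitting algorithms for bilevel equilibrium problems, Numer. Algebra Control Optim. 3 (2013).

[10] R. I. Boţ, E. Chenchene, D. A. Hulett, Regularized extragradient method for structured bilevel optimization in continuous and discrete time, arXiv:2608.29181.

[11] J. T. Markin, A fixed point theorem for set valued mappings, Bull. Amer. Math. Soc. 74 (1968).

[12] T.-C. Lim, A fixed point theorem for multivalued nonexpansive mappings in a uniformly convex Banach space, Bull. Amer. Math. Soc. 80 (1974).

[13] P. Pietramala, Convergence of approximating fixed points sets for multivalued nonexpansive mappings, Comment. Math. Univ. Carolin. 32 (1991).

[14] J. S. Jung, Strong convergence theorems for multivalued nonexpansive nonself-mappings in Banach spaces, Nonlinear Anal. 66 (2007).

[15] Y. Song, H. Wang, Convergence of iterative algorithms for multivalued mappings in Banach spaces, Nonlinear Anal. 70 (2009).

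[16] I. Trifoi, Fixed points theorems for $b$-enriched multivalued nonexpansive mappings and $*$-$b$-enriched nonexpansive mappings, arXiv:2503.23309.

[17] N. Shahzad, H. Zegeye, On Mann and Ishikawa iteration schemes for multi-valued maps in Banach spaces, Nonlinear Anal. 71 (2009).

[18] C. Bargetz, E. Medjic, K. Pirk, On generic convergence of successive approximations of mappings with convex and compact point images, arXiv:2211.02298.

[19] W.-J. Beyn, J. Rieger, A numerical method for the solution of relaxed one-sided Lipschitz algebraic inclusions, arXiv:1308.3639.

[20] J. Rieger, T. Weth, On the solvability of relaxed one-sided Lipschitz inclusions in Hilbert spaces, arXiv:1501.00380.

[21] S. B. Nadler, Multi-valued contraction mappings, Pacific J. Math. 30 (1969).

[22] P. Krejčí, *Hysteresis, Convexity and Dissipation in Hyperbolic Equations*, Gakkōtosho, Tokyo (1996).

[23] J. Malý, M. Zelený, A note on Buczolich's solution of the Weil gradient problem: a construction based on an infinite game, Acta Math. Hungar. 113 (2006).

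[24] R. Deville, É. Matheron, Infinite games, Banach space geometry and the eikonal equation, Proc. London Math. Soc. 95 (2007).

[25] A. Procházka, Winning tactics in a geometrical game, Proc. Amer. Math. Soc. 137 (2009).

[26] A. B. Bakushinskii, B. T. Polyak, On the solution of variational inequalities, Soviet Math. Dokl. 15 (1974).

[27] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994).

[28] P. L. Combettes, S. A. Hirstoaga, Equilibrium programming in Hilbert spaces, J. Nonlinear Convex Anal. 6 (2005).

[29] J. E. Littlewood, *A Mathematician's Miscellany*, Methuen, London (1953).

[30] P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, Geom. Dedicata 38 (1991).
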